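# Rearranging a Large Newtonian Swarm with One Slow, Weak, and Distant Shepherd

Claude

*Autonomous unpublished manuscript*

**Abstract.** Selective shepherding asks a repelling agent, the shepherd, to bring chosen members of a swarm, the sheep, to chosen places. We show that in a planar swarm with linear attraction and Newtonian repulsion, all sheep can be given individual destinations at once. In the continuum model, take any bounded, compactly supported initial density and any measurable assignment of destinations that together form an equilibrium. One shepherd with inverse-distance repulsion, starting far enough away, can realize this assignment at a finite time with arbitrarily small mean error. Its strength and speed limit may be arbitrarily small, and its distance from the swarm arbitrarily large. The mechanism is a geometric phase: slow loops of the shepherd restore the shape of the swarm but rearrange its interior. The same controller works, without collisions, for large finite swarms in the mean-field scaling. If the mutual repulsion saturates at a sufficiently small distance, every sheep follows the continuum motion. Without saturation, and for independent initial positions, all but a small fraction do so with high probability.

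## I. Introduction

In shepherding, a swarm is steered through its tendency to avoid an external agent [2]. Most methods move the swarm as a whole. Guiding particular members is harder, because the shepherd acts on all sheep by the same law and the sheep are bound to one another.

Several works address this selective problem. Licitra et al. [3] herded non-interacting targets one at a time. Deng et al. [4] designed a method for separating one sheep from a swarm. Our starting point is the work of Deng, Li, Ogura, and Wakamiya [1], who considered one target in a swarm with linear attraction and saturated Newtonian repulsion. They gave a condition that excludes collisions and a controller with a local guarantee.

Controllability by a single agent is known in other models. Ko and Zuazua [5] proved it for one evader. Bressan and Zhang [6] controlled a moving set with an agent fast enough to act as a distributed source. Dorsz and Glass [7] controlled any number of point vortices with one rapidly oscillating vortex. Mertz et al. [8] controlled singular particle systems by bringing the control particle very close to another particle. For the Euler equation, Glass and Horsin [9] moved a patch of fluid, as a set, using boundary controls of unrestricted size.

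The results for many agents thus rely on high speed, close approach, or large controls. A slow, weak, and distant shepherd has none of these means. Its force is almost constant across the swarm, which keeps an almost circular shape, so one might expect it to produce little more than a translation.

We prove that such a shepherd can approximately realize *every* resting arrangement of a continuum swarm with Newtonian repulsion (Theorem 5). The initial density is only required to be bounded and compactly supported, and the shepherd to start far enough away. Once the motion has been planned, the controller measures only the centroid. The result passes to finite swarms, including those of [1] with a small saturation distance, with a duration independent of the number of sheep (Theorem 10). There, "weak" means that the shepherd's strength is a fixed, arbitrarily small fraction of the combined strength of the sheep.

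The proof uses a geometric phase. Such phases have been studied for fluids in slowly deforming containers [10], [11]. Abdelgalil and Georgiou [12] showed that gradient velocity fields generate the identity component of the volume-preserving diffeomorphisms when arbitrary loops of densities are allowed. Here the density cannot be prescribed. We have only two parameters, the shepherd's coordinates, and they act through a nonlocal equation with a free boundary.

Section II states the model and the problem. Section III determines the rearrangements produced by ideal slow deformations. Section IV constructs the controller and proves the main theorem. Section V treats finite swarms.

## II. Problem Statement

We identify $\mathbb R^2$ with $\mathbb C$ and write $x\cdot x'$ for the real inner product. Let $D_r=\{|z|\le r\}$ and $D=D_1$. The sheep $x_1,\dots,x_N$ respond to the shepherd $y$ according to

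$$\dot x_i=\frac1N\sum_{j\ne i}\big(K_\ell(x_i-x_j)-(x_i-x_j)\big)+f(x_i-y),\qquad K_\ell(x)=\frac{x}{|x|\max(|x|,\ell)}.\tag{1}$$

Here $\ell\ge0$ is the saturation distance and $K_\ell(0)=0$. We write $K(x)=K_0(x)=1/\bar x$. The shepherd's force $f$ is bounded and Lipschitz, satisfies $\operatorname{div}f\ge0$, and equals $\gamma K$ outside a disc $D_{\ell_y}$, where $\gamma>0$.

The model of [1] has this form. In its notation, take $\sqrt{m_b/m_a}$ and $1/(Nm_a)$ as the units of length and time. Then $\ell=\ell_b\sqrt{m_a/m_b}$ and $\gamma=\gamma_1/(Nm_b)$. For $\ell=0$, and away from the shepherd, (1) is the prey equation of Chen and Kolokolnikov [13].

The continuum model describes the position $X_t(x)$ of the sheep that starts at $x$:

$$\dot X_t=(K*\rho_t)(X_t)-(X_t-c)+f(X_t-y),\qquad \rho_t=(X_t)_\#\rho_0.\tag{2}$$

Here $c(t)$ is the centroid of $\rho_t$. Throughout, $\rho_0$ is a bounded, compactly supported probability density, and coordinates are chosen so that $c(0)=0$.

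Without the shepherd, the density converges to the uniform density on a unit disc [14]. We therefore call a measurable map $\Phi$ a *resting arrangement* if $\Phi_\#\rho_0$ is uniform on $q+D$ for some $q\in\mathbb C$.

**Problem 1.** Let a speed limit $v_0>0$, a safety distance $d_0>0$, and a resting arrangement $\Phi$ be given. Design a controller that makes $X_T$ close to $\Phi$ at some time $T$, while
$$|\dot y|<v_0,\qquad \operatorname{dist}(y,\operatorname{supp}\rho_t)>d_0\qquad(0\le t\le T).$$

We denote by $\mathcal G$ the group of smooth diffeomorphisms of $D$ that preserve area and orientation. Constants $C$ may change from line to line.

## III. Rearrangement by Slow Deformation

A distant shepherd at $1/w$ exerts the force $\overline{\sigma_w(z)}-\gamma\bar w$ at $z$, where

$$\sigma_w(z)=-\frac{\gamma w^2z}{1-wz}.\tag{3}$$

The constant term translates the swarm. The other term deforms the unit disc into an equilibrium shape $\Omega_w$, constructed in Lemma 2. When $w$ follows a path, an incompressible, irrotational flow carries these shapes into one another (Lemma 3). We call the resulting map the *transport* along the path. The transport along a loop based at $w=0$ belongs to $\mathcal G$ and is called a *holonomy*. The main result of this section is the following.

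**Theorem 1.** *For every sufficiently small $w_0>0$, the holonomies of polygonal loops in $\{|w|<w_0\}$ are dense in $\mathcal G$ for the uniform norm.*

The proof follows the principle of Ambrose and Singer [15]. Repeating a small loop at $w$ produces the flow of a curvature field. We expand this field as $w\to0$ and show that its values at different $w$ span a dense space.

Let $W_R$ be the Banach algebra of Laurent series with norm $\|\sum c_nz^n\|_R=\sum|c_n|R^n$. Let $W_R^+$ be the subalgebra of power series. Smoothness is meant in the real sense. The first lemma is a standard perturbative construction of equilibrium shapes (compare [16]), in the form that we need.

**Lemma 2.** *There is $\delta\in(0,1)$ with the following property. Each $\sigma\in W_4^+$ with $\|\sigma\|_4<\delta$ determines a compact convex set $\Omega=\Omega(\sigma)$ of area $\pi$, whose analytic boundary depends smoothly on $\sigma$, such that $\Omega(0)=D$ and*

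$$E_\sigma(z):=\frac1\pi\int_{\Omega}\frac{dA(z')}{z-z'}=\bar z-\sigma(z)\qquad(z\in\Omega).\tag{4}$$

*Moreover $D_{1/2}\subset\Omega\subset D_2$, and at each boundary point $x_0$ with outer unit normal $\mathbf n$,*

$$\mathbf n\cdot(x_0-x)\ge\tfrac14|x_0-x|^2\qquad(x\in\Omega).\tag{5}$$

*Proof.* For $h=\sum h_n\zeta^n\in W_2^+$, put
$$\varphi(\zeta)=\alpha\zeta+\sum_{n\ge0}\bar h_n\zeta^{-n},\qquad \alpha=\Big(1+\sum n|h_n|^2\Big)^{1/2}.$$
For small $h$ we have $\|\varphi\|_2<3$, so $\sigma\circ\varphi\in W_2$ depends smoothly on $(\sigma,h)$. We require $h$ to equal the part of $\sigma\circ\varphi$ with nonnegative powers. The implicit function theorem at $(0,0)$ gives a small solution $h$, smooth in $\sigma$.

The map $\varphi$ is $C^2$-close to the identity on $|\zeta|\ge1$. It therefore maps this region conformally onto the exterior of a convex set $\Omega$ close to $D$, with boundary curvature at least $1/2$. The area of $\Omega$ is $\pi(\alpha^2-\sum n|h_n|^2)=\pi$. By Blaschke's rolling theorem, $\Omega$ lies in the disc of radius 2 centered at $x_0-2\mathbf n$, which is (5).

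On $|\zeta|=1$, the function $\bar\varphi-\sigma\circ\varphi=\alpha/\zeta+h-\sigma\circ\varphi$ has only negative powers. Thus $\bar z-\sigma(z)$ extends from $\partial\Omega$ to a holomorphic function outside $\Omega$ that vanishes at infinity. The Cauchy integral of $\bar z$ over $\partial\Omega$ consequently equals $\sigma$ inside $\Omega$. The Cauchy–Pompeiu formula gives (4). ∎

Outside $\Omega$, put $S=\sigma+E_\sigma$. Then $S=\bar z$ on $\partial\Omega$ and $S\circ\varphi=\alpha/\zeta+h$. Hence $S$ continues analytically across the boundary, smoothly in $\sigma$.

Let $R\ge4$ and $\sigma,\tau\in W_R^+$, with $\|\sigma\|_R<\delta$. The expansion of $E_\sigma$ at infinity is $1/z+O(z^{-2})$. It depends smoothly on $\sigma$ in $W_R$, and $\|E_\sigma\|_R\le1/(R-2)$. For $G=\sum_{n\ge1}G_nz^n$, define
$$G^*(z)=\sum\bar G_nz^n,\qquad L_\sigma G=\Pi(G^*\circ S),$$
where $\Pi$ keeps the positive powers. The real-linear operator $L_\sigma$ has norm at most $\|S\|_R/R\le3/8$. We can therefore define

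$$G[\sigma,\tau]=(I-L_\sigma)^{-1}\int_0^z\tau,\qquad F[\sigma,\tau]=\partial_zG[\sigma,\tau].\tag{6}$$

These functions are real-linear in $\tau$ and do not depend on the choice of $R$. For every $R'<R$, the map $F$ is smooth with values in $W_{R'}^+$.

**Lemma 3.** *Let $\sigma(s)$ be a smooth curve in $W_R^+$ with $\|\sigma\|_R<\delta$. The normal velocity of $\partial\Omega(\sigma(s))$ is $\mathbf n\cdot\overline{F[\sigma,\partial_s\sigma]}$.*

*Proof.* Write $G,F$ for the functions (6) with $\tau=\partial_s\sigma$. By the maximum principle, $|S|\le2$ between $\partial\Omega$ and $|z|=R$. Hence
$$U=\partial_sS-\partial_z(G-G^*\circ S)$$
is holomorphic there. By (6), and because $\partial_sE_\sigma=O(z^{-2})$, its Laurent series contains only powers at most $-2$. Thus $U$ extends to the exterior of $\Omega$ and has a bounded primitive there.

Let $\dot z$ be the velocity of a parametrization of the boundary. Differentiating $S=\bar z$ in $s$ and along the boundary gives $\partial_sS\,dz=\overline{\dot z}\,dz-\dot z\,d\bar z$. Since $G^*\circ S=\bar G$ on the boundary, we get
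$$U\,dz=2\mathrm i\,\operatorname{Im}\big((\overline{\dot z}-F)\,dz\big).$$
The primitive of $U$ has constant real part on $\partial\Omega$, so it is constant. Hence $U=0$, which says that $\dot z-\bar F$ is tangent to the boundary. ∎

From now on, $w_0$ is small enough that $\|\sigma_w\|_6<\delta/2$ for $|w|\le w_0$. Write $w=w_1+\mathrm iw_2$ and $\partial_j=\partial/\partial w_j$, and set
$$\Omega_w=\Omega(\sigma_w),\qquad G^j=G[\sigma_w,\partial_j\sigma_w],\qquad F^j=\partial_zG^j,\qquad v_j=\overline{F^j}.$$
The transport along a path $w(s)$ is the flow of

$$\frac{dz}{ds}=w_1'\,v_1(w,z)+w_2'\,v_2(w,z).\tag{7}$$

By Lemma 3, it maps $\Omega_{w(0)}$ diffeomorphically onto $\Omega_{w(s)}$. It preserves area, because $v_j=-\mathrm i\nabla\operatorname{Im}G^j$ has the stream function $\operatorname{Im}G^j$. Let $P_w:D\to\Omega_w$ be the transport along the segment from $0$ to $w$.

The curvature field is the bracket $[\partial_1+v_1,\partial_2+v_2]=\partial_1v_2-\partial_2v_1+[v_1,v_2]$. Since $[v_1,v_2]$ has the stream function $v_1\cdot\nabla\operatorname{Im}G^2$, the curvature field has the stream function

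$$\Theta_w=\operatorname{Im}H+\operatorname{Im}\big(\overline{F^1}F^2\big),\qquad H=\partial_1G^2-\partial_2G^1.\tag{8}$$

Both fields $\partial_j+v_j$ are tangent to the hypersurface $\{(w,z):z\in\partial\Omega_w\}$. So is their bracket, and therefore $\Theta_w$ is constant on $\partial\Omega_w$.

**Proposition 4.** *Fix $m\ge2$ and $\theta\in\mathbb R$. As $w=|w|e^{\mathrm i\theta}\to0$,*

$$\Theta_w\circ P_w=\sum_{k+l\le m}c_{kl}(w)\,|w|^{k+l}z^k\bar z^l+O(|w|^{m+1})\quad\text{in }C^2(D),\tag{9}$$

*where $c_{kl}(w)\to\gamma^2(k+1)(l+1)e^{\mathrm i(k-l)\theta}$ whenever $k,l\ge1$.*

*Proof.* We work at the scale of the shepherd's distance, taking $R=1/(2|w|)$. We have $\partial_1\sigma_w=A$ and $\partial_2\sigma_w=\mathrm iA$, where
$$A=-\gamma\sum_{n\ge1}(n+1)(wz)^n,\qquad \|A\|_R\le3\gamma,\qquad\|\sigma_w\|_R\le\gamma|w|.$$
Because $E_\sigma$ has only negative powers, $\|\partial_jE_{\sigma_w}\|_R\le\|\partial_jE_{\sigma_w}\|_4=O(1)$. Thus $\|S\|_R=O(|w|)$ and $\|\partial_jS\|_R=O(1)$. For $L=L_{\sigma_w}$, it follows that
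$$\|L\|=O(|w|^2),\qquad\|\partial_jL\|\le\sup_{n\ge1}\frac{n\|S\|_R^{n-1}\|\partial_jS\|_R}{R^n}=O(|w|).$$

The primitives $Q^j=\int_0^z\partial_j\sigma_w$ have norm $O(1/|w|)$ and satisfy $\partial_1Q^2=\partial_2Q^1$. From $G^j=Q^j+LG^j$ we obtain
$$\|G^j-Q^j\|_R=O(|w|),\qquad (I-L)H=(\partial_1L)G^2-(\partial_2L)G^1.$$
Hence $\|H\|_R=O(1)$. Cauchy's estimate gives $F^j=\partial_j\sigma_w+O(|w|^2)$ on $D_{R/2}$. With $R$ held fixed, the same bounds hold at every parameter on the segment $[0,w]$.

Now put $\zeta=|w|z$. In this variable, $P_w$ is the time-one flow of a field that is antiholomorphic and $O(|w|^2)$ on $|\zeta|\le1/4$. It therefore tends to the identity, with all derivatives, on $|\zeta|\le1/8$. By (8) and Cauchy's estimates,
$$(\Theta_w\circ P_w)(\zeta/|w|)=\operatorname{Im}H(\zeta/|w|)+\gamma^2\Big|\sum_{n\ge1}(n+1)(e^{\mathrm i\theta}\zeta)^n\Big|^2+o(1)$$
in $C^{m+3}$ on that disc. The first term is bounded in $C^{m+3}$. It is harmonic, so it contributes no Taylor coefficient with $k,l\ge1$. Taylor's formula at $\zeta=0$, restricted to $|\zeta|\le|w|$, gives (9). ∎

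*Proof of Theorem 1.* Let $\mathcal H$ be the uniform closure of the holonomies in $\mathcal G$. It is closed under composition. Let $\mathfrak h$ be the set of smooth real functions on $D$ that vanish on $\partial D$ and whose flows, as stream functions, lie in $\mathcal H$ at all real times. By the Lie–Trotter formula, $\mathfrak h$ is a vector space. By Gronwall's inequality, it contains every smooth $C^1$ limit of its elements.

For $\psi\in C^2(D)$, let $\mathcal D\psi$ be $\psi$ minus the harmonic extension of its boundary values. The operator $\mathcal D:C^2(D)\to C^1(D)$ is bounded. The function $\psi_w=\mathcal D(\Theta_w\circ P_w)$ differs from $\Theta_w\circ P_w$ by a constant.

We claim that $\psi_w\in\mathfrak h$. The transport around a square of side $r$ with a corner at $w$ agrees, up to $O(r^3)$, with the flow of $\Theta_w$ for time $\pm r^2$. The sign depends on the orientation. Take $r=\sqrt{|t|/n}$ and traverse the square $n$ times. As $n\to\infty$, the transport converges uniformly to the flow of $\Theta_w$ for time $t$. Joining the square to $0$ by a segment conjugates this flow by the area-preserving map $P_w$, which proves the claim.

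Let $\mathcal T$ be a continuous linear functional on $C^1(D)$ that annihilates every $\psi_w$, extended complex-linearly. Put $t_{kl}=\mathcal T\mathcal D(z^k\bar z^l)$. This vanishes if $kl=0$. Suppose that it vanishes whenever $k+l<m$. Apply $\mathcal T\mathcal D$ to (9), divide by $|w|^m$, and let $w\to0$. We obtain
$$\sum_{\substack{k+l=m\\k,l\ge1}}(k+1)(l+1)\,t_{kl}\,e^{\mathrm i(k-l)\theta}=0\qquad\text{for all }\theta.$$
The frequencies $k-l$ are distinct, so these $t_{kl}$ vanish too. By induction and the density of polynomials in $C^2(D)$, we have $\mathcal T\mathcal D=0$. The Hahn–Banach theorem now shows that $\mathfrak h$ contains every smooth real function vanishing on $\partial D$.

By the theorems of Smale and Moser [17], every $g\in\mathcal G$ is joined to the identity by a smooth isotopy in $\mathcal G$. This isotopy has a time-dependent stream function vanishing on $\partial D$. Freezing that function on short time intervals approximates $g$ by compositions of flows from $\mathfrak h$. Hence $g\in\mathcal H$. ∎

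## IV. Control Design

We now make the actual swarm perform these transports. A *plan* is a smooth curve $a:[0,T]\to\mathbb C\setminus\{0\}$ with $a(0)=y(0)$. It defines the controller

$$\dot y=c-y+a+\dot a-\gamma/\bar a.\tag{10}$$

We call the plan *admissible* if the solution of (2) and (10) satisfies the two constraints of Problem 1. The following theorem is our main result.

**Theorem 5.** *Let $f$ and $\rho_0$ be as in Section II, with any $\gamma>0$, and let $v_0,d_0>0$. There is $R_0$ such that the following statements hold whenever $|y(0)|\ge R_0$.*

*(a) For every resting arrangement $\Phi$ and every $\varepsilon>0$, some admissible plan achieves*
$$\int|X_T-\Phi|\,d\rho_0<\varepsilon.$$

*(b) There is a continuous map $\Psi:\operatorname{supp}\rho_0\to D$, injective outside a $\rho_0$-null set and with $\Psi_\#\rho_0$ uniform on $D$, that has the following property. For all $g\in\mathcal G$, $q\in\mathbb C$, and $\varepsilon>0$, some admissible plan achieves*
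$$|X_T(x)-q-g(\Psi(x))|<\varepsilon\qquad\text{for every }x\in\operatorname{supp}\rho_0.$$

*(c) If $\rho_0$ is uniform on $D$, then $|\Psi(x)-x|\le C/|y(0)|$, with $C$ independent of $y(0)$.*

The group $\mathcal G$ can send any finite list of distinct interior points to any other list of the same length. By (b), almost every choice of $k$ targets can therefore be brought arbitrarily close to any $k$ destinations in a common unit disc. By (b) and (c), a swarm initially at rest can be rearranged by any $g\in\mathcal G$, to any uniform accuracy, if the shepherd starts sufficiently far away for that $g$ and that accuracy.

The proof has three steps. We confine the swarm to a slight dilation of a moving reference shape. We then show that the individual sheep follow (7). Finally, we insert pauses to bring the swarm to $q$.

We use coordinates with origin $p=y-a$, so that $p(0)=0$. Let $Z_t=X_t-p$, and from now on let $\rho_t$ denote the density in these coordinates. Its centroid is $\tilde c=c-p$. Equations (2) and (10) become

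$$\dot Z_t=u(t,Z_t),\qquad u=K*\rho_t-z+f(z-a)+\gamma/\bar a,\qquad \dot p=\tilde c-\gamma/\bar a.\tag{11}$$

With $w=1/a$, the last two terms of $u$ sum to $\overline{\sigma_w(z)}$ wherever $|z-a|>\ell_y$.

**Lemma 6.** *For every plan and every $\ell\ge0$, equation (11) with kernel $K_\ell$ has a unique solution $Z^\ell$ with bounded density. As $\ell\to0$, $Z^\ell\to Z$ locally uniformly. For $\ell=0$ we have $\pi\rho_t\le M(t)$, where*
$$\dot M=2M(1-M),\qquad M(0)=M_0:=\max(1,\pi\|\rho_0\|_\infty).$$
*In particular, $0\le M-1\le(M_0-1)e^{-2t}$.*

*Proof.* We use the classical argument for planar Euler flows [18]. Let $\omega(r)=r\log(e+1/r)$, an increasing concave function. For a bounded probability density $\rho$ and for $\vartheta\in L^1\cap L^\infty$, the standard estimates are

$$\int|K(x-z)-K(x'-z)|\,d\rho(z)\le C\omega(|x-x'|),\qquad\|K*\vartheta\|_\infty\le C\|\vartheta\|_{L^1}^{1/2}\|\vartheta\|_\infty^{1/2}.\tag{12}$$

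The first constant depends on $\|\rho\|_\infty$. The same estimates hold for $K*\chi$ when $\chi$ is a probability density. This includes $K_\ell$, for which $\chi=1_{D_\ell}/(2\pi\ell|x|)$.

For mollified kernels, Picard iteration gives a solution. Since $\operatorname{div}u\ge-2$, its density is at most $e^{2t}\|\rho_0\|_\infty$. By (12) and Osgood's lemma, these flows are equicontinuous. As the mollification is removed, a subsequence converges locally uniformly. The densities then converge weakly and the velocities locally uniformly, so the limit is a solution.

For two solutions, (12) and Jensen's inequality show that $d=\int|Z_t-Z_t'|\,d\rho_0$ satisfies $\dot d\le C\omega(d)$. This proves uniqueness. The same compactness argument then gives convergence as $\ell\to0$.

For $\ell=0$, the field $u$ is locally in $W^{1,2}$ and has bounded divergence, with $\operatorname{div}u\ge2\pi\rho-2$. Bounded solutions of the continuity equation for such fields obey the chain rule [19]. Hence
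$$\frac d{dt}\int(\pi\rho-M)_+^2\le\int(\pi\rho-M)_+\big(4M(M-1)-2(\pi\rho+M)(\pi\rho-1)\big)\le0.\qquad∎$$

Consider a plan with $|w(t)|<w_0$ and a smooth reference curve $\hat\sigma(t)\in W_4^+$ with $\|\hat\sigma\|_4<\delta$. Define
$$\hat\Omega_t=\Omega(\hat\sigma(t)),\qquad\Delta(t)=\sup_{D_2}\big|\sigma_w-\hat\sigma-F[\hat\sigma,\partial_t\hat\sigma]\big|.$$
Let $\lambda=1+\eta$ be the smallest number at least 1 such that $\operatorname{supp}\rho_t\subset\lambda\hat\Omega_t$, and put $\beta=\eta+M-1$. The next lemma extends the support-radius argument of [14] to moving shapes.

**Lemma 7.** *There is $\Lambda$, depending only on $\rho_0$, with the following property. If $w_0$ is small enough in terms of $\rho_0$ and $f$, and $\Delta\le1/64$, then $\lambda\le\Lambda$ and*

$$\beta(t)\le C\beta(0)e^{-t/16}+C\int_0^te^{-(t-t')/16}\Delta(t')\,dt'.\tag{13}$$

*Moreover, $\vartheta_t=\rho_t-\pi^{-1}1_{\lambda\hat\Omega_t}$ satisfies $\|\vartheta_t\|_{L^1}\le C\beta$, and on $\lambda\hat\Omega_t$,*

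$$u=K*\vartheta_t+\overline{\sigma_w(z)}-\lambda\overline{\hat\sigma(z/\lambda)}=\overline{(\sigma_w-\hat\sigma)(z/\lambda)}+O(\sqrt\beta).\tag{14}$$

*The constants depend only on $\rho_0$.*

*Proof.* Choose $R_*\ge1$ with $\operatorname{supp}\rho_0\subset D_{R_*}$, and set $\Lambda=2R_*e^{3(M_0-1)}+1$. Take $w_0$ so small that $1/w_0>2\Lambda+\ell_y$ and $|\partial_z\sigma_w|\le1/32$ on $D_{2\Lambda}$. We first work on an interval where $\lambda\le\Lambda$.

The function $\lambda$ is Lipschitz, since it is the maximum of 1 and the values of the gauge function of $\hat\Omega_t$ along the trajectories. Consider a time at which it is differentiable and exceeds 1. Some sheep is then at $z=\lambda x_0$ with $x_0\in\partial\hat\Omega_t$. Differentiating the gauge along this trajectory and using Lemma 3 gives
$$(\mathbf n\cdot x_0)\,\dot\eta=\mathbf n\cdot u(t,z)-\lambda\,\mathbf n\cdot\overline{F[\hat\sigma,\partial_t\hat\sigma](x_0)}.$$

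By (4) and scaling, the density $\pi^{-1}1_{\lambda\hat\Omega_t}$ generates the field $z-\lambda\overline{\hat\sigma(z/\lambda)}$ on its support. The function $M\pi^{-1}1_{\lambda\hat\Omega_t}-\rho_t$ is nonnegative and has mass $M\lambda^2-1\ge\lambda\eta$. By (5), $\mathbf n\cdot K(z-z')\ge1/(4\lambda)$ for all $z'\ne z$ in $\lambda\hat\Omega_t$. Since $|x_0-\overline{\hat\sigma(x_0)}|\le3$, these facts give

$$\mathbf n\cdot\big(K*\rho_t(z)-z\big)\le-\lambda\,\mathbf n\cdot\overline{\hat\sigma(x_0)}+3\lambda(M-1)-\eta/4.\tag{15}$$

Because $\sigma_w(0)=0$, we have $|\sigma_w(\lambda x_0)-\lambda\sigma_w(x_0)|\le\eta/8$. Also $1/2\le\mathbf n\cdot x_0\le2$. Therefore
$$\dot\eta\le-\eta/16+2\lambda\big(3(M-1)+\Delta\big).$$
This also holds almost everywhere on the set where $\eta=0$.

Using $\Delta\le1/64$, we get $\dot\lambda\le(2-\lambda)/32+6(M-1)\lambda$. Since $\lambda(0)\le2R_*$, it follows that $\lambda\le\Lambda-1$. By continuity, the restriction $\lambda\le\Lambda$ is never violated. Integrating the inequality for $\eta$ gives (13).

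Finally, $\|\vartheta_t\|_{L^1}\le(M\lambda^2-1)+(M-1)\lambda^2\le C\beta$. The first equality in (14) follows from the field computed above, and the second from (12). ∎

We first apply the lemma to a constant plan.

**Proposition 8.** *Let $w$ be constant, with $0<|w|<w_0$. There is a continuous map $\Psi_0:\operatorname{supp}\rho_0\to\Omega_w$ such that $|Z_t-\Psi_0|\le Ce^{-t/32}$. The map $\Psi=P_w^{-1}\circ\Psi_0$ sends $\rho_0$ to the uniform density on $D$ and is injective outside a $\rho_0$-null set. If $\rho_0$ is uniform on $D$, then $|\Psi(x)-x|\le C|w|$.*

*Proof.* Take $\hat\sigma=\sigma_w$, so that $\Delta=0$. By (13) and (14), $|\dot Z_t|\le C\sqrt{\beta(0)}\,e^{-t/32}$ on $\operatorname{supp}\rho_0$. This proves convergence. The range of $\Psi_0$ and the image of $\rho_0$ are as stated because $\beta\to0$. If $\rho_0$ is uniform on $D$, then $\beta(0)=O(|w|^2)$. Since $P_w=\mathrm{id}+O(|w|)$, the last assertion follows.

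For injectivity we use the argument of Crippa and De Lellis [20]. A continuous Sobolev field $v$ satisfies
$$|v(z)-v(z')|\le C|z-z'|\big(\mathcal M|\nabla v|(z)+\mathcal M|\nabla v|(z')\big),$$
where $\mathcal M$ is the maximal operator. Apply this to $K*\vartheta_t$, whose gradient has $L^2$ norm at most $C\|\vartheta_t\|_{L^2}\le C\sqrt\beta$. The remaining part of $u$ in (14) has Lipschitz constant $O(\eta)$ on the convex set $\lambda\Omega_w$. By the $L^2$ maximal inequality, there are therefore functions $J_t\ge0$ such that, on the swarm,
$$|u(t,z)-u(t,z')|\le\big(J_t(z)+J_t(z')\big)|z-z'|,\qquad\int J_t\,d\rho_t\le C\sqrt\beta.$$
Consequently $J(x)=\int_0^\infty J_t(Z_t(x))\,dt$ is finite for $\rho_0$-almost every $x$. Gronwall's inequality gives
$$|\Psi_0(x)-\Psi_0(x')|\ge e^{-J(x)-J(x')}|x-x'|.\qquad∎$$

Next, fix a smooth path $w:[0,1]\to\{0<|w|<w_0\}$ that is constant near each of the points $0=s_0<s_1<s_2<s_3<1$. We let $s(t)$ increase at rate $\kappa$, except for a pause of length $T_j\ge0$ at each $s_j$. Then $a(t)=1/w(s(t))$ is a smooth plan.

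Let $P$ be the transport along this path, and let $\Psi_0$ correspond to $w(0)$. Define the drift
$$b(w)=\frac1\pi\int_{\Omega_w}z\,dA-\gamma\bar w=-\gamma\bar w+O(|w|^2).$$

**Proposition 9.** *For all sufficiently small $\kappa$ and all $T_0,\dots,T_3\ge0$,*

$$\sup_{\operatorname{supp}\rho_0}|Z_T-P\circ\Psi_0|+\Big|p(T)-p_*-\sum_{j=1}^3T_j\,b(w(s_j))\Big|\le C\big(e^{-T_0/32}+\sqrt\kappa\big).\tag{16}$$

*Here $C$ is independent of $\kappa,T_0,\dots,T_3$, and $p_*$ is independent of $T_1,T_2,T_3$.*

*Proof.* The swarm lags behind its equilibrium shape, and the square root in (14) requires us to correct for this to second order. Define
$$\sigma^0(s)=\sigma_{w(s)},\qquad\sigma^{k+1}=\sigma^0-\kappa F[\sigma^k,\partial_s\sigma^k]\quad(k=0,1).$$
For small $\kappa$, the curve $\sigma^k$ lies in the $\delta$-ball of $W_{6-k}^+$. By the smoothness of $F$, we have $\sigma^1-\sigma^0=O(\kappa)$ in $W_5^+$ and $\sigma^2-\sigma^1=O(\kappa^2)$ in $W_4^+$, together with their $s$-derivatives. Near each $s_j$, all three curves coincide and are constant.

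Take $\hat\sigma(t)=\sigma^2(s(t))$. Then $\Delta=0$ during the pauses. During the motion,
$$\Delta=\kappa\sup_{D_2}\big|F[\sigma^1,\partial_s\sigma^1]-F[\sigma^2,\partial_s\sigma^2]\big|=O(\kappa^3).$$
The integral in (13) is thus $O(\kappa^3)$ at all times and decays exponentially during each pause. The motion lasts a total time $1/\kappa$. Whatever the lengths of the pauses,
$$\int_{T_0}^T\sqrt\beta\,dt\le C\big(e^{-T_0/32}+\sqrt\kappa\big).$$

By (14), every sheep satisfies
$$\dot Z_t=\dot s\sum_{j=1}^2w_j'\,v_j(w,Z_t/\lambda)+O\big(\kappa\dot s+\sqrt\beta\big).$$
Here $Z_t/\lambda\in D_2$ and $|Z_t/\lambda-Z_t|\le2\eta$. The fields $v_j$ are Lipschitz on $D_2$, and $\int\dot s\,dt=1$. We compare $Z_t$, from time $T_0$ on, with the solution of (7) starting at $\Psi_0(x)$. Proposition 8 and Gronwall's inequality bound the first term of (16).

For the second term, $\dot p=\tilde c-\gamma\bar w$, and $\tilde c$ differs from the centroid of $\hat\Omega_t$ by $O(\beta)$. Replace $\tilde c$ by that centroid and integrate from $T_0$ to $T$. The pauses contribute $\sum T_jb(w(s_j))$. Let $p_*$ be $p(T_0)$ plus the contribution of the motion. The error is $O(\int_{T_0}^T\beta\,dt)$, as required. ∎

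We can now prove the main theorem.

*Proof of Theorem 5.* Choose $w_0$ small enough for Theorem 1 and Lemma 7. For the plans of Proposition 9, the swarm stays in $D_{2\Lambda}$, so its distance from the shepherd is at least $1/w_0-2\Lambda$. Since $K$ is odd,
$$\frac{d\tilde c}{dt}=-\tilde c+\int\overline{\sigma_w}\,d\rho_t,\qquad\tilde c(0)=0.$$
Thus $|\dot p|\le Cw_0^2+\gamma w_0$. Decrease $w_0$ so that the distance exceeds $d_0$ and $|\dot p|<v_0/2$. For a fixed path, $\dot a=O(\kappa)$, so these plans are admissible for small $\kappa$.

Set $R_0=2/w_0$, and take $\Psi$ from Proposition 8 with $w=1/y(0)$. This proves (c) and the stated properties of $\Psi$.

To prove (b), use Theorem 1 to choose a polygonal loop whose holonomy $g'$ is within $\varepsilon/4$ of $g$. Precede it by the segment from $1/y(0)$ to $0$. The transport along this path, composed with $\Psi_0$, is $g'\circ\Psi$.

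The value $w=0$ places the shepherd at infinity, so we must avoid it. For small $r$, replace each of the finitely many passages through $\{|w|<r\}$ by an arc of $\{|w|=r\}$. Replace the final approach to $0$ by one full turn around this circle. The altered pieces have total length $O(r)$, so the transport changes by less than $\varepsilon/4$ if $r$ is small.

Choose three equally spaced points on the last turn. For small $r$, the nonnegative combinations of their drifts $b(w)$ cover $\mathbb C$. Reparametrize the path so that it is smooth and is constant near its start and near these three points. Choose $\kappa$ small and $T_0$ large enough that the plan is admissible and the right side of (16) is less than $\varepsilon/2$. This fixes $p_*$. Finally, choose $T_1,T_2,T_3\ge0$ with
$$p_*+\sum_{j=1}^3T_j\,b(w(s_j))=q.$$
Since $X_T=Z_T+p(T)$, estimate (16) proves (b).

For (a), let $q$ be the center of the destination disc. The map $\Phi\circ\Psi^{-1}-q$ is defined almost everywhere on $D$, is measurable, and preserves area. By (b), it suffices to approximate it in $L^1$ by an element of $\mathcal G$.

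This approximation is classical (compare [21]), and we recall the argument. Partition $D$ into finitely many sets of small diameter. Each set has the same area as its preimage. Up to sets of small total area, each set and its preimage are therefore unions of equally many congruent closed squares. We can take the squares in the interior of $D$, and mutually disjoint within the source family and within the target family. By isotopy extension, a diffeomorphism of $D$ translates a neighborhood of each source square onto a neighborhood of its target square. Moser's argument on the connected complement of the squares makes it area-preserving. This gives the required element of $\mathcal G$. ∎

*Remark 1.* Resting arrangements are the only long-time possibilities for a distant shepherd. Suppose its distance from the swarm exceeds $d_0\ge\ell_y$. In coordinates centered at $c$, its force on the swarm is at most $2\gamma/d_0$. Inequality (15) with $\hat\sigma=0$ gives $\dot\eta\le-\eta/4+3\lambda(M-1)+2\gamma/d_0$. At late times, the density is therefore within $O(\gamma/d_0)$ in $L^1$ of the uniform density on a unit disc.

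*Remark 2.* Arrival at a finite time cannot be replaced by the asymptotic convergence sought in [1]. Suppose the swarm has diameter at most $d$, that $d_0\ge\ell_y$, and that $d/d_0$ and $v_0d/\gamma$ are small. With $\xi=c-y$, we have $\dot c=(\gamma/\bar\xi)(1+O(d/|\xi|))$, and hence
$$\Big|\frac d{dt}\arg\xi\Big|\le C\big(v_0/\gamma+d/d_0^2\big)|\dot c|.$$
Also $\int_0^\infty|\dot c|\,dt=\infty$, because $|\xi|$ grows at most linearly. The centroid therefore keeps traversing almost straight arcs of length $10d$, and no sheep converges.

## V. Collision-Free Guidance of Finite Swarms

We now apply (10) to the finite swarm (1). We use the same plan and initial shepherd position, and let $c$ be the centroid of the $N$ sheep. In the moving coordinates $z_i=x_i-p$, the equations are (11), with kernel $K_\ell$ and with $\rho_t$ replaced by $\mu_t=N^{-1}\sum\delta_{z_i(t)}$.

**Theorem 10.** *Fix an admissible plan, its continuum solution $X$, and $\varepsilon>0$. For every $N$ and $\ell\ge0$, initially distinct sheep do not collide. Moreover, the estimate*

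$$\sup_{0\le t\le T}|x_i(t)-X_t(x_i(0))|<\varepsilon\tag{17}$$

*holds in the following cases.*

*(a) There is $\ell_0>0$ such that, for each $\ell\in(0,\ell_0]$, there is $\delta'>0$ with this property. If the initial positions are distinct points of $\operatorname{supp}\rho_0$ and $\mu_0$ is within $\delta'$ of $\rho_0$ in the 1-Wasserstein distance, then $|\dot y|<v_0$, and every sheep satisfies (17) and stays farther than $d_0$ from the shepherd.*

*(b) Let $\ell=0$, let the initial positions be independent with law $\rho_0$, and fix $k$. With probability tending to one as $N\to\infty$, we have $|\dot y|<v_0$, and at least $(1-\varepsilon)N$ sheep, including sheep $1,\dots,k$, satisfy (17) and stay farther than $d_0$ from the shepherd.*

*Proof.* We first exclude collisions. For $\ell>0$, we use the cluster quantity of [1]. Velocities are bounded on bounded time intervals, so positions have limits at a first collision time. Let $\mathcal C$ consist of all sheep converging to one collision point, and put $I=\sum_{i,j\in\mathcal C}|z_i-z_j|^2$. Repulsion within $\mathcal C$ contributes a positive multiple of $\sum_{i,j\in\mathcal C}(z_i-z_j)\cdot K_\ell(z_i-z_j)\ge0$ to $\dot I$. All other forces come from a field that is uniformly Lipschitz near that point. Thus $\dot I\ge-CI$, and $I$ cannot vanish.

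For $\ell=0$, symmetrizing the sums shows that the derivative of $-\sum_{i\ne j}\log|z_i-z_j|$ is bounded above, and that $\sum|z_i|^2$ stays bounded on $[0,T]$. Collisions are again impossible.

For (a) and (b), it suffices to compare the two systems in the moving coordinates. Indeed, their values of $\dot p$, and likewise of $\dot y$, differ by the difference of their centroids $\tilde c$. The constraints of Problem 1 are strict, so they survive small uniform errors.

(a) By Lemma 6, choose $\ell_0$ so that $Z^\ell$ is as close to $Z$ as required for $\ell\le\ell_0$. Fix $\ell\in(0,\ell_0]$, and allow constants to depend on it. The kernel $K_\ell$ is bounded and $|\nabla K_\ell(x)|\le C/|x|$. Therefore
$$|K_\ell(x)-K_\ell(x')|\le C\min\big(1,|x-x'|/|x|\big).$$
Let $\varpi(dx,di)$ be an optimal coupling of $\rho_0$ and the initial sheep. Put $d_t(x,i)=|Z_t^\ell(x)-z_i(t)|$ and $d(t)=\int d_t\,d\varpi$. For every pair $(x,i)$,
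$$\dot d_t(x,i)\le Cd_t(x,i)+C\int\min\Big(1,\frac{d_t(x,i)+d_t(x',j)}{|Z^\ell_t(x)-Z^\ell_t(x')|}\Big)\,\varpi(dx',dj).$$

The continuum density is bounded, so the integral of $1/|z-z'|$ against it is bounded uniformly in $z$. Integrating the inequality against $\varpi$ gives $\dot d\le Cd$, and hence $d\le C\delta'$.

Now take $x=x_i(0)$, so that $d_0(x,i)=0$. Split the integral according to whether the denominator is less than $r$. This gives
$$\dot d_t(x,i)\le Cd_t(x,i)+C(r^2+\delta'/r).$$
Choosing $r=(\delta')^{1/3}$ yields $d_t(x_i(0),i)\le C(\delta')^{2/3}$ for every $i$. The centroids differ by at most $d(t)$. This proves (a).

(b) We use the modulated energy, and absorb the non-Lipschitz part of $u$ into the dissipation as in Jiang et al. [22]. Put $\nu=\mu_t-\rho_t$ and
$$\mathcal E=-\iint_{z\ne z'}\log|z-z'|\,d\nu\,d\nu+C_1\frac{\log N}N,\qquad\mathcal F=\int|K*\nu|^2\,d\mu_t.$$
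We need the estimate of Rosenzweig and Serfaty [23, Theorem 1.1]. For distinct points, a bounded compactly supported probability density, large $N$, and any Lipschitz field $v$, it states that
$$\Big|\iint_{z\ne z'}(v(z)-v(z'))\cdot K(z-z')\,d\nu\,d\nu\Big|\le C\|\nabla v\|_\infty\,\mathcal E,$$
where $C_1$ depends on a bound for the density. Increasing $C_1$, we may assume $\mathcal E>0$. By independence, the expectation of $\mathcal E(0)$ is $O(\log N/N)$, so $\mathcal E(0)\to0$ in probability.

Since $\dot z_i=u(t,z_i)+K*\nu(z_i)$, differentiation gives
$$\dot{\mathcal E}=-2\mathcal F-2\int u\cdot(K*\nu)\,d\nu.$$
Mollify the term $K*\rho_t$ in $u$ at scale $r<1/2$. By (12), the resulting field $u_r$ satisfies $\|\nabla u_r\|_\infty\le C|\log r|$ and $\|u-u_r\|_\infty\le C\omega(r)$. We symmetrize the term containing $u_r$ and apply the cited estimate. For the remainder we use $\int|K*\nu|\,d\rho_t\le C$. Thus
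$$\dot{\mathcal E}+2\mathcal F\le C|\log r|\,\mathcal E+C\omega(r)\big(\sqrt{\mathcal F}+1\big).$$
As long as $\mathcal E<1/2$, take $r=\mathcal E$ to obtain $\dot{\mathcal E}+\mathcal F\le C\omega(\mathcal E)$. Osgood's lemma shows that $\int_0^T\mathcal F\,dt\to0$ in probability.

Finally, let $d(t)=N^{-1}\sum_i\sup_{t'\le t}|z_i(t')-Z_{t'}(x_i(0))|$. By (12) and Jensen's inequality,
$$d(t)\le\int_0^t\big(C\omega(d)+\sqrt{\mathcal F}\big)\,dt'.$$
Hence $d(T)\to0$ in probability. Together with the law of large numbers and equicontinuity in time, this gives uniform convergence of the centroids in probability. The fraction of sheep violating (17) or the distance constraint therefore tends to zero in probability, and so in expectation. By exchangeability, this expectation is the probability that a given sheep violates them. This proves (b). ∎

## VI. Conclusion and Future Works

We proved that one shepherd, starting far enough away, can steer a planar Newtonian continuum swarm from any bounded, compactly supported density arbitrarily close to any resting arrangement. Neither strength, speed, nor proximity is needed. The small deformations caused by the shepherd's two coordinates already generate a dense set of area-preserving rearrangements. Large finite swarms follow the same motion without collisions, under the conditions of Theorem 10.

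The density argument in Section III is qualitative. It gives no bound on the duration, and hence no explicit value for the required number of sheep or the saturation threshold $\ell_0$, both of which depend on the plan and the accuracy. Finding such bounds remains open, as do the cases of a saturation distance comparable to the swarm radius and of three dimensions.
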